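\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\gs}{g_\star}

\title{PID passivity-based control of power converters:\\
A short proof of the exponential decay estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the exponential stability theorem of Zonetti, Bergna-Diaz, Ortega and Monshizadeh for averaged power converters under PID passivity-based control (PBC). The hypotheses are theirs: positive definite dissipation, an assignable operating point at which the input matrix has full column rank, and gains $K_P,K_D\geq0$, $K_I>0$. We show directly that the usual incremental energy loses a definite fraction of its value in each unit of time, so no strict Lyapunov function has to be constructed. Every solution, for as long as it exists, satisfies an exponential bound. The rate is independent of the initial condition, and the overshoot constant is uniform on bounded sets. Both qualifications are needed: without derivative action the two constants cannot both be global, and with derivative action a solution may cease to exist in finite time.
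\end{abstract}

\section{Introduction}

\subsection{Motivation}
The appeal of PID-PBC for power converters is that its stability does not depend on the tuning. The converter and the controller share an energy function, and the resistors can only decrease it. This observation does not give a rate of convergence, because the energy stored in the integrator is not dissipated directly. The usual remedy is to modify the energy until its derivative is negative definite.

Here we leave the energy as it is and follow it for one unit of time. Energy held in the integrator must displace the currents and voltages. Once displaced, they cannot return instantaneously, so the resistors have time to act. Each of these two facts is a short inequality, and together they prove the theorem.

\subsection{Existing literature}
The use of the incremental energy of a converter goes back to Sanders and Verghese~\cite{SV}, and the PI-PBC was developed in~\cite{POE,HOLE}. Zonetti \emph{et al.}~\cite[Section~3]{ZBOM} added a derivative action and stated global exponential stability (GES) for all admissible gains. That theorem is our subject. The leaky and saturated controllers also studied in~\cite{ZBOM} are not considered here.

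The proof in~\cite{ZBOM} is the only one of which we are aware; the later account~\cite[Proposition~2.1]{MHOLL} gives convergence without a rate. Following~\cite{WDM}, it adds to the energy a cross-term with a small weight $\varepsilon$. One Schur complement condition makes the new function positive, and a second makes its derivative negative. The weight is then chosen from a bound on the control input, so the resulting rate depends on the initial condition. The bound on the input is inferred from boundedness of the state. This inference is valid when $K_D=0$, but it can fail otherwise (Section~\ref{sec:boost}).

The general principle that we use is classical. Deducing exponential decay from the energy lost on a time window is the observability method for damped evolution equations~\cite{Haraux}, and there are Lyapunov criteria of the same kind~\cite{PA}. Closest in spirit is the work of Morgan and Narendra~\cite{MN} on linear time-varying systems with bounded coefficients, in which an undamped state excites a damped one. Our contribution is a short version of this reasoning for the implicit bilinear loop of the PID-PBC, whose coefficients need not be bounded.

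\subsection{Contributions}
The term GES is not defined in~\cite{ZBOM}, so we fix its meaning. Let $\xi$ be the deviation of the state from an equilibrium. We call the equilibrium GES if there is an $\alpha>0$ and, for every $r>0$, a constant $\kappa(r)$ such that every solution with $|\xi(0)|\leq r$ satisfies
\begin{equation}\label{eq:ges}
|\xi(t)|\leq\kappa(r)\,e^{-\alpha t}\,|\xi(0)|
\end{equation}
throughout its interval of definition. Estimates of this type are also known as global $\mathcal K$-exponential stability; cf.~\cite{SE}.
\begin{itemize}
\item[C1)] We prove \eqref{eq:ges} under the hypotheses of~\cite{ZBOM}, derivative action included. The proof uses the energy balance, one integration of the converter equation and the Cauchy--Schwarz inequality. It needs no a priori bound on the input, and it gives one rate for all initial conditions.
\item[C2)] We show that two stronger readings of the theorem are false. If $K_D=0$, then $\kappa$ cannot be taken independent of $r$, as the textbook definition of GES~\cite{Khalil} would require. For a boost converter with $K_D>0$, some solutions cannot be continued for all time.
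\end{itemize}

Section~\ref{sec:model} derives the error equations and Section~\ref{sec:ges} contains the proof. Sections~\ref{sec:limits} and~\ref{sec:boost} establish C2 and are not used in the proof.

\medskip\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\mathbb I_m$ for the identity matrix and $\mathrm{col}(a,b)$ for a stacked vector. The statements $A>0$ and $A\geq0$ mean that $A$ is symmetric and positive definite or semidefinite, respectively. All integrals are taken with respect to time.

\section{Converter model \& preliminary analysis}\label{sec:model}
The averaged converter has state $x\in\R^n$, unconstrained input $u\in\R^m$, $m\geq1$, and dynamics
\begin{equation}\label{eq:sys}
\dot x=(\cJ(u)-\cR)Qx+E,\qquad \cJ(u):=\cJ_0+\sum_{i=1}^m u_i\cJ_i .
\end{equation}
Here $Q>0$, $\cR>0$, the matrices $\cJ_i$ are skew-symmetric and $E$ is constant. Equivalently, $\dot x=f(x)+g(x)u$ with
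\[
f(x):=(\cJ_0-\cR)Qx+E,\qquad g(x):=\begin{bmatrix}\cJ_1Qx&\cdots&\cJ_mQx\end{bmatrix}.
\]
A point $x_\star$ is \emph{assignable}, written $x_\star\in\cE$, if $f(x_\star)+g(x_\star)u_\star=0$ for some $u_\star$. Put $\gs:=g(x_\star)$. In~\cite{ZBOM} the equilibrium control is defined as $u_\star=-(\gs^\top\gs)^{-1}\gs^\top f(x_\star)$, so $\operatorname{rank}\gs=m$ is a standing hypothesis there, as it is here. The PID-PBC is
\begin{equation}\label{eq:pid}
\dot x_c=-y,\qquad u=-K_Py+K_Ix_c-K_D\dot y,\qquad y:=\gs^\top Qx,
\end{equation}
with $K_P,K_D\geq0$ and $K_I>0$. Since $\dot y$ depends on $u$, the loop is implicit. A \emph{solution} on $[0,T)$, $0<T\leq\infty$, is a locally absolutely continuous pair $(x,x_c)$ that satisfies \eqref{eq:sys}--\eqref{eq:pid} almost everywhere.

For $x_\star\in\cE$, introduce the errors and the matrices
\[
z:=Q(x-x_\star),\qquad \eta:=K_Ix_c-u_\star,
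\]
\[
N:=Q^{-1}+\gs K_D\gs^\top>0,\qquad D:=\cR+\gs K_P\gs^\top>0 .
\]
Skew-symmetry gives $\gs^\top Qx_\star=0$, so $y=\gs^\top z$ and
\begin{equation}\label{eq:u}
u=u_\star+\eta-K_P\gs^\top z-K_D\gs^\top\dot z .
\end{equation}
Subtracting the equilibrium equation from \eqref{eq:sys} gives $Q^{-1}\dot z=(\cJ(u)-\cR)z+\gs(u-u_\star)$. With \eqref{eq:u} inserted in the last term, the closed loop becomes
\begin{equation}\label{eq:err}
N\dot z=(\cJ(u)-D)z+\gs\eta,\qquad \dot\eta=-K_I\gs^\top z .
\end{equation}
In particular, $(z,\eta)=0$ is an equilibrium. Let
\[
\cW:=\tfrac12z^\top Nz,\qquad \cV:=\cW+\tfrac12\eta^\top K_I^{-1}\eta ,
\]
so that $\cV$ is the usual incremental energy~\cite{HOLE,ZBOM}. Since $z^\top\cJ(u)z=0$, we obtain from \eqref{eq:err}
\begin{equation}\label{eq:balance}
\dot\cW=z^\top(\gs\eta-Dz),\qquad \dot\cV=-z^\top Dz .
\end{equation}
The input appears in neither balance.

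\section{Exponential stability of the PID-PBC}\label{sec:ges}

\begin{prop}[GES of the PID-PBC]\label{prop:ges}
Let $x_\star\in\cE$ with $\operatorname{rank}\gs=m$, and let $K_P,K_D\geq0$ and $K_I>0$. Then the equilibrium $(x_\star,K_I^{-1}u_\star)$ of \eqref{eq:sys}--\eqref{eq:pid} is GES in the sense of \eqref{eq:ges}, with $\xi:=\mathrm{col}(x-x_\star,\,x_c-K_I^{-1}u_\star)$.
\end{prop}

\begin{proof}
Fix $\rho>0$. Write $a\lesssim b$ if $a\leq cb$ for a constant $c>0$ that depends only on $\rho$, the converter, $x_\star$ and the gains. Take a solution and an interval $I=[t,t+1]$ in its domain with $\cV(t)\leq\rho$, and set
\[
\nu:=\sqrt{\cV(t)},\qquad s:=\max_I|z| .
\]
As $\cV$ is nonincreasing, $|z|+|\eta|\lesssim\nu\lesssim1$ on $I$.

\smallskip\noindent\emph{Step 1: the energy reaches the converter.} We claim that
\begin{equation}\label{eq:one}
\nu\lesssim s .
\end{equation}
Put $d:=(\cJ(u)-D)z$, so that $N\dot z=d+\gs\eta$. By \eqref{eq:u}, $|u|\lesssim1+|\dot z|\lesssim1+|d|$. Hence $|d|\leq cs(1+|d|)$ almost everywhere on $I$, for a constant $c$ as above. If $cs>\frac12$, then $\nu\lesssim1\lesssim s$. Otherwise $|d|\leq2cs$, and integration gives
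\[
\Big|\gs\int_I\eta\Big|=\Big|Nz(t+1)-Nz(t)-\int_Id\Big|\lesssim s .
\]
Since $\gs$ is injective, $|\int_I\eta|\lesssim s$. Since $|\dot\eta|\lesssim s$ on $I$, also $|\eta(t)|\lesssim s$. Thus $\nu\lesssim|z(t)|+|\eta(t)|\lesssim s$.

\smallskip\noindent\emph{Step 2: it cannot leave instantaneously.} The maximum of $\cW$ on $I$ is at most its mean plus its total variation. By the first balance in \eqref{eq:balance},
\begin{equation}\label{eq:two}
s^2\lesssim\max_I\cW\leq\int_I\big(\cW+|\dot\cW|\big)\lesssim\nu\int_I|z| .
\end{equation}

\smallskip\noindent\emph{Conclusion.} Together, \eqref{eq:one} and \eqref{eq:two} give $\nu\lesssim\int_I|z|$. By Cauchy--Schwarz and the second balance in \eqref{eq:balance},
\[
\cV(t)=\nu^2\lesssim\int_I|z|^2\lesssim\cV(t)-\cV(t+1).
\]
So there is a $\theta_\rho\in(0,1)$ such that $\cV(t+1)\leq\theta_\rho\cV(t)$ whenever $\cV(t)\leq\rho$. Choose an integer $k\geq0$ with $\theta_\rho^k\rho\leq1$. If $\cV(0)\leq\rho$, then $\cV\leq1$ from time $k$ onwards, and the factor $\theta_1$ applies. Consequently
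\[
\cV(t)\leq\theta_1^{\,t-k-1}\,\cV(0)
\]
on the whole domain of the solution; for $t\leq k+1$ this follows from monotonicity alone. As $\cV$ is a positive definite quadratic form in $\xi$, this is \eqref{eq:ges} with $\alpha=-\frac12\ln\theta_1$.
\end{proof}

\begin{rem}\textbf{(Comparison with other arguments).}
The cross-term, the weight $\varepsilon$, both matrix inequalities and the a priori bound on $u$ used in~\cite{ZBOM} have been removed. The input has to be estimated only on windows where $z$ stays small, because \eqref{eq:one} is trivial on the others. When $K_D=0$ one could also reach \eqref{eq:ges} by combining LaSalle's principle, a Hurwitz test, the linearization theorem and uniform attractivity on compact sets. The proof above uses none of these results, and does not require the closed loop to define a vector field.
\end{rem}

\begin{rem}\label{rem:exist}\textbf{(Existence of solutions).}
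The control law can be written as
\begin{equation}\label{eq:loop}
\big[\mathbb I_m+K_D\gs^\top Qg(x)\big]u=K_Ix_c-K_Py-K_D\gs^\top Qf(x).
\end{equation}
Invertibility of the bracket is the standard well-posedness condition for PID-PBC~\cite[eq.~(27)]{Borja}. On a sublevel set of $\cV$ where it holds, the closed loop is a smooth differential equation confined to a compact set. Each initial condition in that set therefore has a unique solution on $[0,\infty)$. This covers all initial conditions when $K_D=0$. For any $K_D\geq0$ it covers a neighbourhood of the equilibrium, since $K_D\gs^\top Q\gs$ is a product of two positive semidefinite matrices and so has nonnegative eigenvalues. Proposition~\ref{prop:ges} also applies to solutions that meet the singular set.
\end{rem}

\begin{rem}\textbf{(Weaker damping and switching sources).}
The proof uses only \eqref{eq:u}--\eqref{eq:err}, with $N,D,K_I>0$ and $\gs$ injective. It thus allows $\cR\geq0$, provided that $D>0$. It also allows sources of the form $E+\sum_iu_iE_i$: adding $E_i$ to the $i$th column of $g$ and taking $y:=\gs^\top Q(x-x_\star)$ leads to the same error equations. This is the model considered in~\cite{MHOLL}.
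\end{rem}

\begin{rem}\textbf{(Inexact references).}
The robustness result of~\cite[Section~4]{ZBOM} follows, in the sense of \eqref{eq:ges}, by the rescaling used there. Let $x_\star$ be any reference with $\operatorname{rank}\gs=m=n-1$ and $E^\top Qx_\star>0$, and put
\[
\gamma:=\frac{E^\top Qx_\star}{x_\star^\top Q\cR Qx_\star}>0,\qquad \bar x:=\gamma x_\star .
\]
Then $\bar x^\top Qf(\bar x)=0$, and the range of $g(\bar x)=\gamma\gs$ is the orthogonal complement of $Q\bar x$. Hence $\bar x\in\cE$; call its equilibrium control $\bar u$. In the state $\gamma x_c$, the controller \eqref{eq:pid} is the PID-PBC for $\bar x$ with all gains divided by $\gamma$. Proposition~\ref{prop:ges} shows that $(\bar x,K_I^{-1}\bar u)$ is GES.
\end{rem}

\section{Performance limitations}\label{sec:limits}
The dependence of $\kappa$ on $r$ is a property of the system. An integrator that starts far from its equilibrium can unwind only at a bounded speed.

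\begin{prop}[No global pair of constants]\label{prop:no}
Under the hypotheses of Proposition~\ref{prop:ges}, let $K_D=0$. There are no constants $\kappa,\alpha>0$ such that $|\xi(t)|\leq\kappa e^{-\alpha t}|\xi(0)|$ for all solutions and all $t\geq0$.
\end{prop}

\begin{proof}
Solutions exist for all $t\geq0$ by Remark~\ref{rem:exist}. Whatever the input,
\[
\frac{\mathrm d}{\mathrm dt}\,\tfrac12x^\top Qx=-x^\top Q\cR Qx+E^\top Qx ,
\]
and the right-hand side is negative for large $|x|$. If $x(0)=x_\star$, then $x(t)$ therefore stays in a bounded set that does not depend on $x_c(0)$. So $|\dot x_c|\leq c$ with $c$ independent of $x_c(0)$, and $|\xi(t)|\geq|\xi(0)|-ct$. Suppose that $\kappa$ and $\alpha$ exist. Dividing by $|\xi(0)|$ and letting $|x_c(0)|\to\infty$ gives $1\leq\kappa e^{-\alpha t}$ for every $t$, a contradiction.
\end{proof}

\begin{rem}\textbf{(Trading rate for overshoot).}
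Either one of the two constants can be made global. Monotonicity of $\cV$ gives $|\xi(t)|\leq\kappa_0|\xi(0)|$ with $\kappa_0$ independent of the solution. Combining this with \eqref{eq:ges} yields
\[
|\xi(t)|\leq\kappa_0^{1-\beta}\kappa(r)^\beta e^{-\beta\alpha t}|\xi(0)|,\qquad 0<\beta\leq1 .
\]
For small $\beta=\beta(r)$ the overshoot constant is at most $2\kappa_0$, and the rate depends on $r$. This recovers the type of estimate that the argument of~\cite{ZBOM} gives when the input is bounded.
\end{rem}

\section{Application: dc/dc boost converter}\label{sec:boost}
The boost converter has state $x=\mathrm{col}(Li,Cv)$, matrix $Q=\mathrm{diag}(1/L,1/C)$ and equations
\[
L\frac{\mathrm di}{\mathrm dt}=-Ri-(1-u)v+v_0,\qquad C\frac{\mathrm dv}{\mathrm dt}=(1-u)i-Gv-i_0 ,
\]
where $L,C,R,G>0$. Fix an assignable point with $i_\star,v_\star>0$. Then $g(x)=\mathrm{col}(v,-i)$, $y=v_\star i-i_\star v$, and Proposition~\ref{prop:ges} applies. This example shows why that proposition refers to the interval of definition of a solution, and why its proof avoids a bound on $u$.

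\begin{prop}[Bounded state, unbounded input]\label{prop:boost}
For this converter, with the current allowed to take either sign, and for any $K_P\geq0$ and $K_I,K_D>0$, the closed loop has a bounded solution on a finite interval $[0,T)$ such that $|u(t)|\to\infty$ as $t\to T$. This solution cannot be continued beyond $T$.
\end{prop}

\begin{proof}
Equation \eqref{eq:loop} reads $pu=q$, where $q$ is its right-hand side and
\[
p:=1+K_D\Big(\frac{v_\star v}{L}+\frac{i_\star i}{C}\Big).
\]
Along solutions, $\dot p=a+bu$, where $a$ is an affine function of $x$ and $b=-K_Dy/(LC)$. Choose $x$ with $v>0$ and $p=0$. Then $i<0$, so $y<0$ and $b>0$. Choose $x_c$ such that $q<0$, and call the resulting point $P$. Near $P$ we have $ap+bq<0$.

The derivative of $p$ along the smooth vector field $\mathrm{col}(pf+qg,\,-py)$ is $ap+bq$. The integral curve that passes through $P$ at time $\sigma=0$ therefore has $p>0$ on some interval $[-\sigma_0,0)$. The change of time $\mathrm dt=p\,\mathrm d\sigma$ turns this arc into a closed-loop solution. It tends to $P$ at a finite time $T$, and $u=q/p\to-\infty$. Any continuation would satisfy $p(T)=0$ and $\frac{\mathrm d}{\mathrm dt}p^2=2(ap+bq)<0$ almost everywhere just after $T$, which is impossible.
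\end{proof}

\begin{rem}\textbf{(Normal operation).}
The singularity occurs at a reversed inductor current. In the quadrant $i,v>0$ we have $p>1$, so the loop is well posed there.
\end{rem}

\section{Conclusions}
The exponential estimate for the PID-PBC follows from the unmodified incremental energy and the two inequalities \eqref{eq:one} and \eqref{eq:two}. Under the hypotheses of~\cite{ZBOM}, it holds for every solution on its interval of definition, with a global rate and an overshoot constant that is uniform on bounded sets. Propositions~\ref{prop:no} and~\ref{prop:boost} show that neither qualification can be removed in general. The constants can be computed from matrix norms, but we have not optimized them. Choosing the length of the window to obtain a sharp rate remains to be investigated.

\end{document}
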